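# Linear Stochastic Approximation with Fixed Stepsize is Dominated by a Sample Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare linear stochastic approximation (LSA) algorithms run on i.i.d. data with different stepsizes. The central limit theorem suggests that dividing the stepsize by $m$ has about the same effect as averaging $m$ independent runs. We prove that the first option is never worse: the stationary iterate with stepsize $\beta/m$ is smaller, in the convex order, than the mean of $m$ independent stationary iterates with stepsize $\beta$. The inequality has no constant and no remainder. It holds in any dimension as soon as first moments exist, it extends to the fluctuation term at every finite time, and the number of runs cannot be increased. Concentration inequalities for sums of independent vectors therefore carry over to LSA. We obtain a dimension-free Fuk–Nagaev bound in an arbitrary norm when the data have only $p>2$ moments. We also show that the last iterate of tabular TD(0) attains the minimax sup-norm rate without the extra logarithmic factors of the known bounds, and that distributional TD learning satisfies a Dvoretzky–Kiefer–Wolfowitz inequality.

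## 1 Introduction

Linear stochastic approximation (LSA) estimates the solution $\theta^\star\in\mathbb R^d$ of a system $\bar A\theta=\bar b$ from i.i.d. unbiased observations $(\mathbf A_n,\mathbf b_n)$ of $(\bar A,\bar b)$. With a fixed stepsize $\alpha>0$, it computes

$$\theta_n=\theta_{n-1}-\alpha\{\mathbf A_n\theta_{n-1}-\mathbf b_n\},\qquad n\ge1. \tag{1}$$

Stochastic gradient descent (SGD) for least squares and temporal difference (TD) learning are the standard examples. Both limit theorems [1, 2] and non-asymptotic bounds [1, 3–7] are available.

Durmus et al. [1] studied the stationary distributions $\pi_\alpha$ of (1) for bounded $\mathbf A_n$ and sub-Gaussian $\mathbf b_n$. They proved a central limit theorem at rate $\sqrt\alpha$ and a matching high probability bound, and showed that $\pi_\alpha$ may have only finitely many moments. In these results $1/\alpha$ plays the role of a sample size. The analogy comes from an expansion in $\alpha$, so it involves remainders, a smallness condition and a quadratic Lyapunov function. It does not say how $\pi_\alpha$ and $\pi_\beta$ compare for two given stepsizes. Beyond second moments, the closest comparisons we know concern the tail index of SGD, which is monotone in the stepsize for Gaussian or rotation invariant data [8, 9].

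We ask whether dividing the stepsize by $m$ is as good as averaging $m$ independent runs. Our main result (Theorems 1 and 5) is that it is always at least as good. If $\pi_\beta$ has a finite mean, then for every integer $m\ge1$ and every convex $f:\mathbb R^d\to\mathbb R$,

$$\int f\,\mathrm d\pi_{\beta/m}\;\le\;\mathbb E\Big[f\Big(\frac{Y_1+\dots+Y_m}{m}\Big)\Big],\qquad Y_1,\dots,Y_m\ \text{i.i.d. with law }\pi_\beta. \tag{2}$$

No symmetry, boundedness or contraction is assumed, and $\beta$ need not be small. Information at one stepsize thus gives concentration at all smaller ones. We draw three consequences.

* Theorem 2 is a high probability bound in any norm when $\mathbf A_n$ and $\mathbf b_n$ have only $p>2$ moments. Heavy-tailed data were left as future work in [1].
* Theorem 3 shows that synchronous tabular TD(0), with state space $\mathsf X$ and discount factor $\gamma$, has sup-norm error at most $\epsilon$ with probability at least $1-\delta$ as soon as
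$$n\ge\frac{121\log(\mathrm e|\mathsf X|/\delta)}{(1-\gamma)^3\epsilon^2}. \tag{3}$$
Li et al. [10, Theorem 1] require $\epsilon\le1$ and a numerator of order $\log^3(n)\log(|\mathsf X|n/\delta)$. The recent bounds of Peng [11], which cover Markovian data, are also optimal only up to logarithms.
* Theorem 4 is a uniform band for the distribution function computed by distributional TD learning, whose stochastic term does not depend on the horizon. The bounds of [12, 13] concern integrated distances such as the Wasserstein distance, and the uniform bounds of [14] rely on densities.

The proof of (2) is short. We deal the samples at random to $m$ machines that use the large stepsize, and observe that (1) is the conditional expectation of each machine given the data. The strategy is the one Hoeffding used for U-statistics [15], and random stepsize multipliers of mean one are familiar from the online bootstrap [16]. The additional point here is that multipliers with disjoint supports produce exactly independent stationary runs. In reinforcement learning, related symmetrization arguments have been applied to batch estimators [17, 18], and the link between unit stepsize and the law of the return appears in [19].

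Section 2 states the assumptions. Section 3 gives the splitting identity and its consequences for products of random matrices. Section 4 contains the finite-time comparison and the high probability bounds. Section 5 proves (2) and shows that it is sharp.

**Notations.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^d$ and use the same symbol for the induced operator norm. In matrix products written with $\prod$, later factors stand on the left, and the empty product is $\mathrm I$. For integrable random vectors, $Y\preceq Z$ means that $\mathbb E[f(Y)]\le\mathbb E[f(Z)]$ for all convex $f$, the value $+\infty$ being allowed. We write $W_2$ for the Euclidean Wasserstein distance of order 2.

## 2 Linear Stochastic Approximation: Setting and Assumptions

We allow deterministic stepsizes $\alpha_n>0$ in place of $\alpha$ in (1), and take $\theta_0$ deterministic. The Markov kernel of the recursion with fixed stepsize $\beta$ is denoted by $R_\beta$. Our standing assumption is the following.

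**A1.** *The pairs $(\mathbf A_n,\mathbf b_n)$ are i.i.d. and integrable with mean $(\bar A,\bar b)$, and $\bar A$ is invertible.*

Set $\varepsilon_n=\mathbf b_n-\mathbf A_n\theta^\star$ and $\Gamma_{k:n}=\prod_{j=k}^n(\mathrm I-\alpha_j\mathbf A_j)$. We write $\Gamma^{(\beta)}_{k:n}$ when all stepsizes equal $\beta$. As in [1], the error is the sum of a transient term and a fluctuation term:

$$\theta_n-\theta^\star=\Gamma_{1:n}(\theta_0-\theta^\star)+\tilde\theta^{\sf(fl)}_n,\qquad \tilde\theta^{\sf(fl)}_n=\sum_{j=1}^n\alpha_j\Gamma_{j+1:n}\varepsilon_j. \tag{4}$$

To control the transient term we use exponential stability as in [6], but at a single stepsize. Let $\beta>0$ and $p\ge1$.

**A2$(\beta,p)$.** *We have $\mathbb E[\|\mathbf A_1\|^p+\|\mathbf b_1\|^p]<\infty$, and there are $K\ge1$ and $a\in(0,1/\beta]$ such that $\mathbb E^{1/p}[\|\Gamma^{(\beta)}_{1:n}\|^p]\le K(1-a\beta)^n$ for all $n\ge0$.*

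The next statement collects routine facts, proved in Appendix A.

**Proposition 1.** *Assume A1.*

*(i) Under A2$(\beta,p)$, the kernel $R_\beta$ has a unique stationary distribution $\pi_\beta$, and*
$$\int\|\theta-\theta^\star\|^p\,\mathrm d\pi_\beta(\theta)\le (K/a)^p\,\mathbb E[\|\varepsilon_1\|^p].$$

*(ii) If $-\bar A$ is Hurwitz and $\mathbb E[\|\mathbf A_1\|^p+\|\mathbf b_1\|^p]<\infty$, then A2$(\beta,p)$ holds for all small $\beta$. If moreover $p\ge2$, the covariance $\mathbf C_\beta$ of $\pi_\beta$ satisfies $\mathbf C_\beta=\beta\boldsymbol\Sigma+O(\beta^2)$, where $\bar A\boldsymbol\Sigma+\boldsymbol\Sigma\bar A^\top=\mathbb E[\varepsilon_1\varepsilon_1^\top]$.*

The following example shows that (2) can be an equality for a non-affine loss, and that the finite mean cannot be dropped.

**Example 1.** Let $d=1$, $\mathbf A_n=1$, and let the $\mathbf b_n$ be symmetric signs. Then $\pi_1$ is the law of $\mathbf b_1$ and $\pi_{1/2}$ is uniform on $[-1,1]$. For $\beta=1$, $m=2$ and $f(x)=|x|$, both sides of (2) equal $1/2$.

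Now let $\mathbf A_n$ be uniform on $\{1,10\}$ and let $\mathbf b_n$ be an independent standard Gaussian variable. At stepsize $1$ the multiplier $1-\mathbf A_n$ vanishes with probability $1/2$, so the chain regenerates and has a stationary distribution. At stepsize $1/2$ the multiplier is $1/2$ or $-4$, so $|\Gamma_{2:n}|\to\infty$ almost surely. Given the initial point and the $\mathbf A_k$, the iterate $\theta_n$ is Gaussian with variance at least $\Gamma_{2:n}^2/4$. Hence the smaller stepsize has no stationary distribution.

## 3 A Splitting Identity and Moment Bounds for Products of Random Matrices

Fix $n\ge1$ and stepsizes $\beta_1,\dots,\beta_m>0$ such that

$$\frac1{\beta_1}+\dots+\frac1{\beta_m}\le\frac1{\alpha_k},\qquad k=1,\dots,n. \tag{5}$$

Let $c_1,\dots,c_n$ be labels in $\{0,\dots,m\}$ with $\mathbb P(c_k=i)=\alpha_k/\beta_i$ for $i\ge1$. This is possible by (5). Let $\vartheta_0^i$ have an integrable law $\nu_i$ with mean $\theta_0$. All labels, initial points and samples are mutually independent. Machine $i$ uses only the samples with label $i$:

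$$\vartheta^i_k=\vartheta^i_{k-1}-\beta_i\mathbb 1\{c_k=i\}\{\mathbf A_k\vartheta^i_{k-1}-\mathbf b_k\}. \tag{6}$$

Let $N_i$ be the number of labels equal to $i$, and set $\Gamma^i=\prod_{k:\,c_k=i}(\mathrm I-\beta_i\mathbf A_k)$. Let $\mathcal D$ be the $\sigma$-field generated by the samples.

**Proposition 2.** *Assume A1 and (5).*

*(i) For $i=1,\dots,m$, we have $\mathbb E[\vartheta^i_n\mid\mathcal D]=\theta_n$ and $\mathbb E[\Gamma^i\mid\mathcal D]=\Gamma_{1:n}$.*

*(ii) Given the labels, the pairs $(\vartheta_n^i,\Gamma^i)$ are independent, $\vartheta^i_n$ has law $\nu_iR_{\beta_i}^{N_i}$, and $\Gamma^i$ has the law of $\Gamma^{(\beta_i)}_{1:N_i}$.*

*Proof.* Since $(c_k,\mathbf A_k,\mathbf b_k)$ is independent of $\vartheta^i_{k-1}$, all the iterates are integrable. Given $\mathcal D$, the vector $\vartheta^i_{k-1}$ is a function of $\vartheta_0^i,c_1,\dots,c_{k-1}$, and is therefore independent of $c_k$. Thus $y_k=\mathbb E[\vartheta^i_k\mid\mathcal D]$ satisfies
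$$y_k=y_{k-1}-\beta_i\,\mathbb P(c_k=i)\{\mathbf A_ky_{k-1}-\mathbf b_k\},\qquad y_0=\theta_0 .$$
As $\beta_i\mathbb P(c_k=i)=\alpha_k$, this is the recursion defining $\theta_k$. The same argument with $\mathbf b_k=0$ applies to each column of $\Gamma^i$.

For (ii), fix the labels. The machines then use independent initial points and disjoint sets of i.i.d. samples, of sizes $N_1,\dots,N_m$. ∎

Proposition 2 already compares two algorithms with the same budget. Deal $n$ samples uniformly at random to $m$ machines with stepsize $\beta$, all started at $\theta_0$, and average their outputs. The Rao–Blackwellization of this estimator is the single run with stepsize $\beta/m$. The single run is therefore at least as accurate for every convex loss, transient term included.

When all the $\beta_i$ equal $\beta$, independence of the labels gives

$$\mathbb E[(1-a\beta)^{N_i}]=\prod_{k=1}^n(1-a\alpha_k). \tag{7}$$

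It follows that stability at one stepsize passes to all smaller ones, with the same constants.

**Corollary 1.** *Assume A1, A2$(\beta,p)$ and $\alpha_k\le\beta$ for all $k$. Then $\mathbb E^{1/p}[\|\Gamma_{1:n}\|^p]\le K\prod_{k=1}^n(1-a\alpha_k)$.*

*Proof.* By Proposition 2 with $m=1$,
$$\Gamma_{1:n}=\sum_{S\subset\{1,\dots,n\}}\mathbb P(\{k:c_k=1\}=S)\prod_{k\in S}(\mathrm I-\beta\mathbf A_k).$$
Apply Minkowski's inequality, A2 and (7). ∎

For nonexpansive factors, using $m$ machines turns a first-moment bound into a bound on all moments. Let $\psi$ be a seminorm on matrices with $\psi(\mathrm I)=1$ and $\psi(MY)\le\psi(M)\|Y\|$ for all $M,Y$. The operator norm is one example.

**Corollary 2.** *Assume A1 and $\|\mathrm I-\beta\mathbf A_1\|\le1$ almost surely. Suppose that $\mathbb E[\psi(\Gamma^{(\beta)}_{1:j})]\le K(1-a\beta)^j$ for all $j\ge0$, with $a\in(0,1/\beta)$. If $\alpha_k\le\beta/m$ for all $k\le n$, then for every $p\ge1$,*
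$$\mathbb E^{1/p}[\psi(\Gamma_{1:n})^p]\le q+\frac p{2m},\qquad q=K\prod_{k=1}^n(1-a\alpha_k).$$

*Proof.* For $\lambda>0$, set $g(j)=\mathbb E[\exp\{\lambda\psi(\Gamma^{(\beta)}_{1:j})\}]$. Since $\psi(\Gamma^{(\beta)}_{1:j+1})\le\psi(\Gamma^{(\beta)}_{2:j+1})\le1$, the function $g$ is nonincreasing, and $g(j)\le1+(\mathrm e^\lambda-1)K(1-a\beta)^j$.

The occupancy counts of independently thrown balls are negatively associated [20]. In particular, $\mathbb E[\prod_ig(N_i)]\le\prod_i\mathbb E[g(N_i)]$ for nonnegative nonincreasing $g$. Proposition 2, Jensen's inequality and (7) then give
$$\mathbb E[\mathrm e^{\lambda m\psi(\Gamma_{1:n})}]\le\mathbb E\Big[\prod_{i=1}^m\mathrm e^{\lambda\psi(\Gamma^i)}\Big]=\mathbb E\Big[\prod_{i=1}^mg(N_i)\Big]\le\exp\{mq(\mathrm e^\lambda-1)\}.$$
We conclude as in [21], using

$$y^p\le\{p/(\mathrm e\lambda)\}^p\,\mathrm e^{\lambda y},\qquad y\ge0. \tag{8}$$

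The choice $\lambda=\log(1+p/(mq))$ yields $m\,\mathbb E^{1/p}[\psi(\Gamma_{1:n})^p]\le p/\lambda$. Finally, $p/\lambda\le mq+p/2$ because $\log(1+u)\ge2u/(2+u)$ for $u\ge0$. ∎

## 4 Finite-time Comparison and High-probability Bounds for LSA

In Proposition 2 the machines depend on each other only through the counts $N_i$. Starting them at stationarity removes this dependence.

**Theorem 1.** *Assume A1 and (5), and suppose that each $R_{\beta_i}$ has a stationary distribution $\nu_i$ with finite mean. Let $X_1,\dots,X_m$ be independent with $\theta^\star+X_i\sim\nu_i$. Then, in $(\mathbb R^d)^m$,*
$$(\tilde\theta_n^{\sf(fl)},\dots,\tilde\theta_n^{\sf(fl)})\preceq(X_1,\dots,X_m).$$
*In particular, if all the $\beta_i$ equal $\beta$ and $\alpha_k\le\beta/m$ for all $k\le n$, then*

$$\tilde\theta_n^{\sf(fl)}\preceq\bar X_m,\qquad \bar X_m=\frac1m\sum_{i=1}^mX_i. \tag{9}$$

*Proof.* By stationarity, the mean $y$ of $\nu_i$ satisfies $\bar Ay=\bar b$, so $y=\theta^\star$. Apply Proposition 2 with these initial laws and $\theta_0=\theta^\star$.

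Given the labels, $(\vartheta^1_n,\dots,\vartheta^m_n)$ has law $\nu_1\otimes\dots\otimes\nu_m$. This law does not depend on the labels, so it is also the unconditional law. We may therefore take $X_i=\vartheta^i_n-\theta^\star$. By (4), $\mathbb E[X_i\mid\mathcal D]=\tilde\theta_n^{\sf(fl)}$ for every $i$. The conditional Jensen inequality completes the proof. ∎

We pass from the convex order to quantiles with the classical Hardy–Littlewood bound.

**Lemma 1.** *Let $Y,Z$ be real random variables with $\mathbb E[(Y-t)_+]\le\mathbb E[(Z-t)_+]$ for all $t$. Let $h$ be nonincreasing and integrable on $(0,1)$, with $\mathbb P(Z>h(s))\le s$ for all $s$. Then $\mathbb P(Y>\bar h)\le\delta$ for every $\delta\in(0,1)$, where $\bar h=\delta^{-1}\int_0^\delta h(s)\,\mathrm ds$.*

*Proof.* The variable $Z$ is stochastically smaller than $h(U)$, with $U$ uniform on $(0,1)$. For $t=h(\delta)$, this gives $\mathbb E[(Y-t)_+]\le\delta(\bar h-t)$. If $\bar h=t$, then $Y\le t$ almost surely. Otherwise apply Markov's inequality. ∎

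We first treat general LSA. Let $\phi\le\|\cdot\|$ be a seminorm on $\mathbb R^d$. With $\theta^\star+X_i$ i.i.d. of law $\pi_\beta$, define
$$v=\sup\{u^\top\mathbf C_\beta u\,:\,|u^\top x|\le\phi(x)\text{ for all }x\},\qquad \mathsf M=\mathbb E^{1/p}[\phi(X_1)^p].$$

**Theorem 2.** *Assume A1 and A2$(\beta,p)$ with $p>2$. Consider (1) with $\alpha\in(0,\beta]$, and set $m=\lfloor\beta/\alpha\rfloor$. For all $n\ge1$, $\eta\in(0,1]$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
$$\begin{aligned}\phi(\theta_n-\theta^\star)\le{}&(1+\eta)\,\mathbb E[\phi(\bar X_m)]+\sqrt{\frac{(2+\eta)\,v\log(2\mathrm e/\delta)}m}\\&+\Big\{\frac{\mathsf D\,\mathsf M}{m^{1-1/p}}+K(1-a\alpha)^n\|\theta_0-\theta^\star\|\Big\}\delta^{-1/p},\end{aligned}$$
*where $\mathsf D$ depends only on $p$ and $\eta$.*

The proof is in Appendix B.1, where we also check that the order $m^{-1+1/p}\delta^{-1/p}$ cannot be improved with $p$ moments.

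For the Euclidean norm, $\mathbb E[\phi(\bar X_m)]\le\{\operatorname{tr}(\mathbf C_\beta)/m\}^{1/2}$ and $v$ is the largest eigenvalue of $\mathbf C_\beta$. For $\phi(x)=|u^\top x|$, we have $v=u^\top\mathbf C_\beta u$ and $\mathbb E[\phi(\bar X_m)]\le\sqrt{v/m}$. Under the conditions of Proposition 1(ii), $\mathbf C_\beta/m=\alpha\{\boldsymbol\Sigma+O(\beta+\alpha/\beta)\}$, so the leading terms contain the asymptotic covariance of [1].

Bounds for averaged SGD under heavy-tailed noise can be found in [22, 23]. The features of Theorem 2 are that the norm is arbitrary, that $\mathsf D$ does not depend on the problem, and that every stable stepsize is covered.

We next consider tabular TD(0), where the marginals of $\pi_\beta$ are explicit at $\beta=1$. Let $\mathsf X$ be finite, $\gamma\in(0,1)$ and $H=1/(1-\gamma)$. From state $x$, a reward in $[0,1]$ and a next state are drawn from $\mathrm P(x,\cdot)$. Let $G(x)=\sum_{t\ge0}\gamma^tr_t\in[0,H]$ be the return of a trajectory started at $x$.

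Each i.i.d. sample consists of a set $U_k\subset\mathsf X$ and, for each $x\in U_k$, a pair $(r_k(x),x_k'(x))$ whose law given $\{x\in U_k\}$ is $\mathrm P(x,\cdot)$. We assume that $\mu(x)=\mathbb P(x\in U_1)\ge\mu_{\min}>0$. TD(0) is the LSA with
$$\mathbf A_k=\sum_{x\in U_k}e_x\{e_x-\gamma e_{x'_k(x)}\}^\top,\qquad\mathbf b_k=\sum_{x\in U_k}r_k(x)e_x,$$
and $\theta^\star(x)=\mathbb E[G(x)]$. The synchronous algorithm has $U_k=\mathsf X$ and $\mu_{\min}=1$. When $U_k$ is a single state, we recover the rank-one updates that violate the almost sure contraction assumption of [1]. Set
$$a=(1-\gamma)\mu_{\min},\qquad\sigma^2=\max_x\operatorname{Var}(G(x)).$$

**Theorem 3.** *Let $\theta_0\in[0,H]^{\mathsf X}$ and $\alpha_k=\min\{1,2/(ak)\}$. For all $n\ge1$ and $p\ge2$,*

$$\max_x\mathbb E^{1/p}[|\theta_n(x)-\theta^\star(x)|^p]\le5\sigma\sqrt{\frac p{an}}+\frac{15Hp}{an}. \tag{10}$$

*Consequently, for $\delta\in(0,1)$ and $L=\log(\mathrm e|\mathsf X|/\delta)$, with probability at least $1-\delta$,*
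$$\|\theta_n-\theta^\star\|_\infty\le\min\Big\{12\sigma\sqrt{\frac L{an}}+\frac{50HL}{an},\ \ 11\sqrt{\frac{L}{\mu_{\min}(1-\gamma)^3n}}\Big\}.$$

The proof is in Appendix B.2. There is no burn-in, and the stepsizes do not depend on $n$ or $\delta$. In the synchronous case we obtain (3), and the expected error matches the minimax lower bound of Pananjady and Wainwright [24, Theorem 2(b)] up to a numerical factor.

The same construction applies to distributional TD learning, which maintains a probability measure $\zeta_k(x)$ on $[0,H]$ for each state. For $x\in U_k$, the measure $\zeta_k(x)$ is the mixture, with weights $1-\alpha$ and $\alpha$, of $\zeta_{k-1}(x)$ and of the image of $\zeta_{k-1}(x_k'(x))$ under $z\mapsto r_k(x)+\gamma z$. The other states are unchanged.

**Theorem 4.** *Let $\alpha\in(0,1]$ and $m=\lfloor1/\alpha\rfloor$. Fix $x\in\mathsf X$, and let $F_n$ and $F$ be the distribution functions of $\zeta_n(x)$ and $G(x)$. For all $n\ge1$, $\tau>0$ and $\delta\in(0,1/2)$, with probability at least $1-2\delta$,*
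$$F(z-\tau)-\Delta\le F_n(z)\le F(z+\tau)+\Delta\qquad\text{for all }z\in\mathbb R,$$
*where*
$$\Delta=\sqrt{\frac{\log(2\mathrm e/\delta)}{2m}}+\frac{H(1-a\alpha)^n}{\tau\delta}.$$

The proof is in Appendix B.3. The shift $\tau$ can be taken exponentially small in $n$, and no regularity of the law of the return is needed.

## 5 Optimality of the Comparison: Analysis of the Stationary Distributions

Let $\mathcal I$ be the set of $\beta>0$ for which $R_\beta$ has a stationary distribution with finite mean.

**Theorem 5.** *Assume A1. If $\beta\in\mathcal I$, then $(0,\beta]\subset\mathcal I$. For each $\alpha\in\mathcal I$, the chain started at $\theta^\star$ converges in law to a stationary distribution $\pi_\alpha$ with mean $\theta^\star$.*

*Moreover, let $\beta_1,\dots,\beta_m\in\mathcal I$ satisfy $\sum_i\beta_i^{-1}\le\alpha^{-1}$. Let $\theta^{(\alpha)}_\infty\sim\pi_\alpha$, and let $Y_i\sim\pi_{\beta_i}$ be independent. Then, for all real weights with $\sum_iw_i=1$,*

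$$\theta^{(\alpha)}_\infty\preceq\sum_{i=1}^mw_iY_i. \tag{11}$$

*Proof.* Let $\alpha\le\beta\in\mathcal I$. Reversing the order of the samples shows that $\tilde\theta^{\sf(fl)}_n$ has the law of

$$M_n=\alpha\sum_{j=1}^n(\mathrm I-\alpha\mathbf A_1)\cdots(\mathrm I-\alpha\mathbf A_{j-1})\varepsilon_j. \tag{12}$$

The sequence $(M_n)$ is a centered martingale. Theorem 1 with one machine gives $\mathbb E[(\|M_n\|-t)_+]\le\mathbb E[(\|X_1\|-t)_+]$ for all $n$ and $t$. Hence $(M_n)$ is uniformly integrable, and converges almost surely and in $\mathrm L^1$ to some $M_\infty$.

We have $M_\infty=\alpha\varepsilon_1+(\mathrm I-\alpha\mathbf A_1)M'_\infty$, where $M_\infty'$ is a copy of $M_\infty$ independent of the first sample. The law $\pi_\alpha$ of $\theta^\star+M_\infty$ is therefore stationary.

Both sides of (11) have mean $\theta^\star$. After subtracting an affine minorant, it suffices to consider convex $f\ge0$. Theorem 1 gives $\mathbb E[f(\theta^\star+M_n)]\le\mathbb E[f(\sum_iw_iY_i)]$, and we conclude by Fatou's lemma. ∎

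Equal stepsizes and weights give (2). The case $m=1$ shows that $\alpha\mapsto\int f\,\mathrm d\pi_\alpha$ is nondecreasing on $\mathcal I$ for every convex $f$.

Our last result shows that neither the condition on the stepsizes nor the class of losses can be relaxed, and that (2) becomes an equality for small $\beta$.

**Theorem 6.** *(i) Let $\sum_i\beta_i^{-1}>\alpha^{-1}$ and $w_i=\beta_i^{-1}/\sum_j\beta_j^{-1}$. There is a scalar LSA with bounded data for which $\alpha,\beta_1,\dots,\beta_m\in\mathcal I$ and (11) fails for $f(x)=x^2$.*

*(ii) Let $f:\mathbb R^d\to\mathbb R$ be continuous. If $\alpha\mapsto\int f\,\mathrm d\pi_\alpha$ is nondecreasing on $(0,1]$ for every LSA with $\mathbf A_n=\mathrm I$ and bounded $\mathbf b_n$, then $f$ is convex.*

*(iii) Assume A1, that $-\bar A$ is Hurwitz, and that the data have finite second moments. There are $C,\beta_0>0$ such that for all $\beta\le\beta_0$, $m\ge1$ and $\alpha=\beta/m$,*
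$$W_2\big(\operatorname{Law}(\alpha^{-1/2}\{\theta^{(\alpha)}_\infty-\theta^\star\}),\ \operatorname{Law}(\alpha^{-1/2}\bar X_m)\big)\le C\sqrt\beta .$$

The proof is in Appendix C. The i.i.d. assumption matters as well. The convex order forces equal means, whereas with Markovian data the stationary mean generally depends on the stepsize [25].

## 6 Conclusion

For LSA with i.i.d. data, the ratio of two stepsizes is a sample size in an exact sense: the run with the smaller stepsize is dominated by the mean of that many independent runs with the larger one. This reduces high probability bounds to the study of one stepsize and to inequalities for independent sums.

The reduction does not create moments, since a sample mean has no more of them than its summands. The reference stepsize must therefore be chosen according to the moment required. We leave open whether approximate comparisons hold for Markovian data or for nonlinear recursions.

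## A Proofs of Section 2

*Proof of Proposition 1.* (i) Take $\alpha=\beta$ in (12). By independence, the $j$-th term has $\mathrm L^p$ norm at most $\beta K(1-a\beta)^{j-1}\mathbb E^{1/p}[\|\varepsilon_1\|^p]$. The series therefore converges in $\mathrm L^p$ and satisfies the stated bound. Separating its first term shows that the law of $\theta^\star+M_\infty$ is stationary. Uniqueness follows from (4), since $\Gamma^{(\beta)}_{1:n}\to0$ in probability.

(ii) Let $Q\succ0$ solve $\bar A^\top Q+Q\bar A=\mathrm I$, and write $\|x\|_Q^2=x^\top Qx$. For $\|x\|_Q=1$, set $g_x(\beta)=\mathbb E[\|x-\beta\mathbf A_1x\|_Q^p]$. This function is continuous in $x$ and convex in $\beta$. We have $g_x(0)=1$ and, by dominated convergence, $g_x'(0)=-p\,x^\top x/2<0$.

The open sets $\{x:g_x(\beta)<1\}$ thus increase as $\beta\downarrow0$ and cover the unit sphere of $\|\cdot\|_Q$. By compactness, $\rho=\max_xg_x(\beta)<1$ for all small $\beta$. Independence then gives $\mathbb E[\|\Gamma^{(\beta)}_{1:n}x\|_Q^p]\le\rho^n\|x\|^p_Q$. Summing over a basis and using the equivalence of norms yields A2.

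If $p\ge2$, stationarity gives
$$\mathbf C_\beta=\mathbb E[(\mathrm I-\beta\mathbf A_1)\mathbf C_\beta(\mathrm I-\beta\mathbf A_1)^\top]+\beta^2\mathbb E[\varepsilon_1\varepsilon_1^\top].$$
The cross terms vanish because the stationary error is centered and independent of the next sample. The map $\mathcal L(C)=\bar AC+C\bar A^\top$ is invertible, so $\mathbf C_\beta=\beta\boldsymbol\Sigma+\beta\mathcal L^{-1}(\mathbb E[\mathbf A_1\mathbf C_\beta\mathbf A_1^\top])$. This implies first $\mathbf C_\beta=O(\beta)$, and then the expansion. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 2

We use the following inequality of Einmahl and Li [26, Theorem 4]. Let $Z_1,\dots,Z_m$ be independent centered vectors in a separable Banach space, with finite moments of order $p>2$. Let $S=\sum_iZ_i$, and let $\Lambda$ be the supremum of $\sum_i\mathbb E[\ell(Z_i)^2]$ over the dual unit ball. For $\eta\in(0,1]$ and $t>0$,
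$$\mathbb P\big(\|S\|\ge(1+\eta)\mathbb E\|S\|+t\big)\le\exp\Big\{-\frac{t^2}{(2+\eta)\Lambda}\Big\}+\frac{C_{p,\eta}}{t^p}\sum_i\mathbb E[\|Z_i\|^p].$$

Apply it to $Z_i=X_i/m$ in $\mathbb R^d/\ker\phi$, normed by $\phi$. Then $\Lambda=v/m$, and $\mathbb P(\phi(\bar X_m)>h(s))\le s$ for
$$h(s)=(1+\eta)\mathbb E[\phi(\bar X_m)]+\sqrt{(2+\eta)v\log(2/s)/m}+(2C_{p,\eta})^{1/p}\,\mathsf M\,m^{-1+1/p}s^{-1/p}.$$
The functions $(\phi-t)_+$ are convex. By (9), Lemma 1 therefore applies to $Y=\phi(\tilde\theta_n^{\sf(fl)})$ and $Z=\phi(\bar X_m)$. Moreover,
$$\frac1\delta\int_0^\delta\sqrt{\log(2/s)}\,\mathrm ds\le\sqrt{\log(2\mathrm e/\delta)},\qquad\frac1\delta\int_0^\delta s^{-1/p}\,\mathrm ds\le2\delta^{-1/p},$$
the first by Jensen's inequality. This bounds the fluctuation term with probability at least $1-\delta$, with $\mathsf D=2(2C_{p,\eta})^{1/p}$. Corollary 1 and Markov's inequality bound the transient term in (4) with probability at least $1-\delta$. ∎

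To see that the polynomial term is needed, take $d=1$, $\mathbf A_k=1$, $\beta=1$, $\alpha=1/m$, $\theta_0=0$ and $n\ge m$. Let $\kappa=10\delta\le1$. Let $\mathbf b_k$ be symmetric, with $|\mathbf b_k|=(m/\kappa)^{1/p}$ with probability $\kappa/m$ and $\mathbf b_k=0$ otherwise. Then $\mathsf M=1$.

With probability at least $\kappa/2$, one of the last $m$ samples is nonzero, and its weight in $\theta_n$ is at least $1/(\mathrm em)$. By symmetry, $|\theta_n|\ge(\mathrm em)^{-1}(m/\kappa)^{1/p}$ with probability at least $\kappa/4>2\delta$. Since $v=(\kappa/m)^{1-2/p}$, the first two terms of the bound are smaller than this by a factor $O(\sqrt{\delta\log(1/\delta)})$.

### B.2 Proof of Theorem 3

We use the sup-norm, and set $\psi_x(M)=\sum_y|M_{xy}|$. Then $\psi_x(\mathrm I)=1$ and $\psi_x(MY)\le\psi_x(M)\|Y\|$. For $\alpha\le1$, the matrix $\mathrm I-\alpha\mathbf A_k$ is nonnegative with row sums at most $1$, and the iterates stay in $[0,H]^{\mathsf X}$. The row sums of $\mathrm I-\bar A$ are at most $1-a$. Hence $\bar A$ is invertible and

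$$\mathbb E[\psi_x(\Gamma^{(1)}_{1:j})]=e_x^\top(\mathrm I-\bar A)^j\mathbf 1\le(1-a)^j. \tag{13}$$

Summing over $x$ gives A2$(1,1)$, so $\pi_1$ exists and has a finite mean. It is supported in $[0,H]^{\mathsf X}$, being the limit law of the chain started at $\theta^\star$.

**Lemma 2.** *If $Y\sim\pi_1$, then $Y(x)$ has the law of $G(x)$.*

*Proof.* Let $(r,x')\sim\mathrm P(x,\cdot)$ be independent of $Y$. By stationarity,
$$\operatorname{Law}(Y(x))=(1-\mu(x))\operatorname{Law}(Y(x))+\mu(x)\operatorname{Law}(r+\gamma Y(x')).$$
Since $\mu(x)>0$, the variables $Y(x)$ and $r+\gamma Y(x')$ have the same law. By iteration, $Y(x)$ has the law of $\sum_{t<T}\gamma^tr_t+\gamma^TY(x_T)$, for a trajectory started at $x$ and independent of $Y$. Let $T\to\infty$. ∎

Fix $p\ge2$ and denote the left-hand side of (10) by $s_n$. Note that $s_n\le H$.

**Lemma 3.** *If $k<n$ and $\alpha_j\le1/m$ for $k<j\le n$, then*
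$$s_n\le s_k\prod_{j=k+1}^n(1-a\alpha_j)+\sigma\sqrt{\frac{2p}m}+\frac{3Hp}{2m}.$$

*Proof.* Write $\theta_n-\theta^\star=\Gamma_{k+1:n}(\theta_k-\theta^\star)+\xi$, where $\xi$ is the fluctuation term of steps $k+1,\dots,n$.

The matrix $\Gamma_{k+1:n}$ is independent of $\theta_k$. Apply Minkowski's inequality conditionally on this matrix, and then Corollary 2 with (13). Coordinate $x$ of the first term has $\mathrm L^p$ norm at most
$$s_k\,\mathbb E^{1/p}[\psi_x(\Gamma_{k+1:n})^p]\le s_k\prod_{j=k+1}^n(1-a\alpha_j)+\frac{Hp}{2m}.$$

By (9) and Lemma 2, $\xi(x)$ is dominated in the convex order by the mean of $m$ independent copies of $G(x)-\theta^\star(x)$. These copies are centered, bounded by $H$, and have variance at most $\sigma^2$. Since $\mathrm e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E[\mathrm e^{\pm\lambda\xi(x)}]\le\mathrm e^{\lambda^2\sigma^2/m}$ for $0<\lambda\le m/H$.

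Take $t=\sigma\sqrt{2p/m}+Hp/m$ and $\lambda=p/t$. Then $\lambda\le m/H$ and $\lambda^2\sigma^2/m\le p/2$. By (8), $\mathbb E[|\xi(x)|^p]\le2(t/\mathrm e)^p\mathrm e^{p/2}\le t^p$. ∎

We now prove (10) by strong induction on $n$. It follows from $s_n\le H$ when $an\le15p$. Otherwise $n\ge an>30$, and we take $k=\lfloor n/2\rfloor$ and $m=\lfloor an/4\rfloor\ge an/5$. For $j>k$ we have $\alpha_j=2/(aj)\le1/m$, and
$$\prod_{j=k+1}^n(1-a\alpha_j)=\frac{k(k-1)}{n(n-1)}\le\Big(\frac kn\Big)^2.$$
Set $u=p/(an)$. Lemma 3 and the induction hypothesis give
$$s_n\le\{5(k/n)^{3/2}+\sqrt{10}\}\,\sigma\sqrt u+\{15k/n+15/2\}\,Hu\le5\sigma\sqrt u+15Hu,$$
because $k/n\le1/2$. This proves (10).

Finally, take $p=2L$. By Markov's inequality and a union bound, $\|\theta_n-\theta^\star\|_\infty\le\sqrt{\mathrm e}\,s_n$ with probability at least $1-|\mathsf X|\mathrm e^{-L}\ge1-\delta$. With $w=\sqrt{L/(an)}$, we have $\sqrt{\mathrm e}\,s_n\le12\sigma w+50Hw^2$, which is the first bound. Since $\sigma\le H/2$, this is at most $11Hw$ when $w\le1/11$. When $w>1/11$, the error is at most $H\le11Hw$. ∎

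### B.3 Proof of Theorem 4

Run $m$ machines (6) with stepsize $1$, started independently from $\pi_1$. Run one more process $\hat\vartheta$, which uses the same samples as machine $1$ and starts independently from $\bigotimes_y\zeta_0(y)$.

Given $\mathcal D$, at step $k$ and for $y\in U_k$, the coordinate $\hat\vartheta_{k-1}(y)$ is replaced by $r_k(y)+\gamma\hat\vartheta_{k-1}(x'_k(y))$ with probability $\alpha$, independently of $\hat\vartheta_{k-1}$. Otherwise it is unchanged. By induction, $\zeta_k(y)$ is the conditional law of $\hat\vartheta_k(y)$ given $\mathcal D$.

Set $\tilde F(z)=\mathbb P(\vartheta^i_n(x)\le z\mid\mathcal D)$, which does not depend on $i$ by symmetry. Let $\hat F$ be the empirical distribution function of $\vartheta_n^1(x),\dots,\vartheta_n^m(x)$. Then $\tilde F=\mathbb E[\hat F\mid\mathcal D]$, so that
$$\|\tilde F-F\|_\infty\le\mathbb E[\|\hat F-F\|_\infty\mid\mathcal D].$$
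By the proof of Theorem 1 and Lemma 2, the $\vartheta^i_n(x)$ are i.i.d. with distribution function $F$. Massart's inequality [27] gives $\mathbb P(\|\hat F-F\|_\infty>t)\le2\mathrm e^{-2mt^2}$. By Jensen's inequality, Lemma 1 applies with $h(s)=\sqrt{\log(2/s)/(2m)}$. Hence $\|\tilde F-F\|_\infty\le\sqrt{\log(2\mathrm e/\delta)/(2m)}$ with probability at least $1-\delta$.

Next, $|\hat\vartheta_n(x)-\vartheta^1_n(x)|\le H\psi_x(\Gamma^1)$, and the right-hand side has expectation at most $H(1-a\alpha)^n$ by (13) and (7). Set $\omega=\mathbb P(|\hat\vartheta_n(x)-\vartheta_n^1(x)|>\tau\mid\mathcal D)$. Two applications of Markov's inequality give $\omega\le H(1-a\alpha)^n/(\tau\delta)$ with probability at least $1-\delta$. The result follows from
$$\tilde F(z-\tau)-\omega\le F_n(z)\le\tilde F(z+\tau)+\omega,\qquad z\in\mathbb R. \qquad ∎$$

## C Proofs of Section 5

*Proof of Theorem 6.* (i) Let $\mathbf A_n=\epsilon>0$ and let the $\mathbf b_n$ be symmetric signs. Every $\beta<2/\epsilon$ belongs to $\mathcal I$, and $\pi_\beta$ is centered with variance $\beta/\{\epsilon(2-\beta\epsilon)\}$. Multiply the second moments of both sides of (11) by $2\epsilon$ and let $\epsilon\downarrow0$. The left side tends to $\alpha$, and the right side tends to $\sum_iw_i^2\beta_i=(\sum_i\beta_i^{-1})^{-1}<\alpha$. So (11) fails for small $\epsilon$.

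(ii) Let $\mathbf b_n$ be uniform on $\{x,y\}$. Then $\pi_1$ is the law of $\mathbf b_1$. For $\alpha\le1$, the law $\pi_\alpha$ is supported on the segment $[x,y]$, with mean $(x+y)/2$ and covariance $\alpha(2-\alpha)^{-1}\operatorname{Cov}(\mathbf b_1)$. Letting $\alpha\downarrow0$ gives $f((x+y)/2)\le\{f(x)+f(y)\}/2$. As $f$ is continuous, it is convex.

(iii) Let $Z=\theta_\infty^{(\alpha)}-\theta^\star$. By Theorem 5, $Z\preceq\bar X_m$. Strassen's theorem [28] then provides a coupling with $\mathbb E[\bar X_m\mid Z]=Z$. By orthogonality and Proposition 1(ii),
$$\alpha^{-1}\mathbb E[\|\bar X_m-Z\|_2^2]=\alpha^{-1}\operatorname{tr}(\mathbf C_\beta/m-\mathbf C_\alpha)=\operatorname{tr}(\mathbf C_\beta/\beta-\mathbf C_\alpha/\alpha)=O(\beta),$$
uniformly in $m$. ∎
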